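# Exact minimax constants for sparse function-on-function regression and the Nash inequality of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A wavelet transformation turns function-on-function regression into a linear model with a functional response and $p$ scalar predictors. Luo, Qi and Wang bounded the estimation error for this model in a mixed $L^2(\ell_1)$ norm. We determine how far such bounds can be improved. We assume fully observed responses, Gaussian noise with a fixed Hölder covariance, and a sparsity level $s\to\infty$ with $s\le p^{1-\zeta}$ and $s\ln p=o(n)$. The design has restricted eigenvalue at least $\kappa\in(0,1)$, with a cone constant that diverges arbitrarily slowly. Let $\omega=\sqrt{2\ln(p/s)/n}$. With $s$ nonzero coefficient functions, the minimax error in the mixed norm for the least favorable design is asymptotically $\sigma s\omega/\kappa$, where $\sigma^2$ is the largest noise eigenvalue. Over the mixed-norm ball of radius $R=s\omega$, the minimax squared $L^2$ error is asymptotically $\nu R\omega/\kappa$, where $\nu$ is the best constant in a Nash-type inequality on the Cameron–Martin space of the noise. The noise eigenvalues do not determine $\nu$. For periodic Ornstein–Uhlenbeck noise of rate at least 20, it equals $\{27/(16\pi^2)\}^{1/4}$. One combinatorial estimator attains both constants without knowing the covariance.

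**MSC 2020 subject classifications:** 62J05, 62C20, 62R10.

**Keywords and phrases:** Function-on-function regression, minimax lower bound, restricted eigenvalue, Cameron–Martin space, Nash inequality.

## 1. Introduction

Many studies record entire curves on each subject, and functional regression describes how these curves depend on one another. Ramsay and Silverman [17] give a general account. When the response and the predictors are all curves, the basic model is
$$
y(t)=\mu(t)+\sum_{q=1}^Q\int_0^1\beta_q(t,u)z_q(u)\,du+\varepsilon(t),\qquad 0\le t\le1. \tag{1.1}
$$
Yao *et al.* [22] fitted such models by principal components, and Ivanescu *et al.* [10] by penalized splines.

Luo *et al.* [15] expanded the predictors in wavelets, which replaces the kernels by a vector $\beta(t)$ of $p$ coefficient functions. They allowed arbitrary correlation within a noise curve. Suppose that $s$ coefficient functions are nonzero and that the design has restricted eigenvalue $\kappa$. Under further conditions on the signal, their Theorem 4.3 states that, with high probability,
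$$
\|\widehat\beta-\beta\|_{1,2}:=\Big\{\int_0^1\|\widehat\beta(t)-\beta(t)\|_1^2\,dt\Big\}^{1/2}\le C\,C_0\,\kappa^{-2}s\sqrt{\frac{\ln p}{n}}. \tag{1.2}
$$
Here $C$ depends on the rank and the singular value gaps of the signal, and $C_0$ has the order of $\tau=(E\|\varepsilon\|_{L^2}^2)^{1/2}$. No lower bound was given.

Rates are known for several related problems. Lounici *et al.* [14] studied group sparsity under white noise, and Barber *et al.* [1] studied the group Lasso for a functional response. Raskutti *et al.* [18] and Verzelen [21] obtained minimax rates for a scalar response. Under exact sparsity, the usual analysis of best subset selection gives a factor $\kappa^{-1}$ in place of $\kappa^{-2}$, with a constant that is not sharp. Over an $\ell_1$ ball, the bound of [18] on the squared error has the factor $\kappa^{-2}$.

Exact constants are available in fewer cases. Donoho and Johnstone [7] found them for orthogonal designs, and Ye and Zhang [23] extended the lower bounds to other designs. Su and Candès [19], Bellec [2] and Guo *et al.* [9] gave sharp upper bounds for isotropic Gaussian or nearly orthogonal designs. These papers treat a scalar response, and [9] lists nonorthogonal fixed designs as open. For correlated noise in the sequence model, Johnstone and Silverman [11] studied coordinatewise thresholding, and Kotekal and Gao [13] found the minimax rate under equicorrelation.

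In this paper, we find the exact constants for the least favorable design with a given restricted eigenvalue, for every Gaussian noise with Hölder covariance. The results are asymptotic and require Conditions 1–3 of Section 4. In particular, the cone constant, which is fixed in [15], must tend to infinity. First, the best possible right side in (1.2) is
$$
(1+o(1))\,\sigma\kappa^{-1}s\sqrt{2\ln(p/s)/n},
$$
where $\sigma^2$ is the largest noise eigenvalue. Second, we use the norm in (1.2) to measure sparsity itself, so that the active wavelets may change with $t$. The minimax squared error then has the factor $\nu\kappa^{-1}$, where $\nu\in[\sigma,\tau]$ is the best constant in a Nash-type inequality. Two noises with the same eigenvalues, and hence the same $C_0$, can have minimax risks in an arbitrarily large ratio. To our knowledge, the constants for $\kappa<1$ are new even for a scalar response.

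Section 2 sets up the model, and Section 3 defines $\nu$ and the estimator. The upper and lower bounds are stated in Section 4. Section 5 contains examples, Section 6 discusses limitations, and the Appendix proves the theorems.

## 2. Wavelet model and sparsity classes

We start from the transformed model of [15] for $n$ observations,
$$
Y(t)=\mu(t)1_n+X\beta(t)+\varepsilon(t),\qquad 0\le t\le 1. \tag{2.1}
$$
The $n\times p$ matrix $X$ of wavelet coefficients is nonrandom. The columns $Z_j$ of $Z=X/\sqrt n$ are always centered and of unit length. The coordinates of $\varepsilon$ are independent centered Gaussian processes with covariance function $\Gamma$, and we also write $\Gamma$ for the covariance operator. Its largest eigenvalue is $\sigma^2$ and its trace is $\tau^2$. Centering and scaling (2.1) gives
$$
y=Z\beta+\xi,\qquad y=(Y-\bar Y1_n)/\sqrt n,\qquad \xi=(\varepsilon-\bar\varepsilon1_n)/\sqrt n .
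$$

We write $\|\cdot\|$ for the $L^2[0,1]$ norm, and $\|\cdot\|_1,\|\cdot\|_2$ for norms of numerical vectors. For a vector $D=(D_j)$ of functions, define
$$
\|D\|^2=\sum_j\|D_j\|^2,\qquad \|D\|_{1,2}=\Big\|\sum_j|D_j|\Big\|,\qquad \|D\|_{2,1}=\sum_j\|D_j\|.
$$
Then $\|D\|\le\|D\|_{1,2}\le\|D\|_{2,1}$. We call $D_j$ the $j$th row, and $D_U$ is the restriction to the rows in $U$. Operators on $L^2[0,1]$ act row by row.

Let $L=\ln(p/s)$ and $\omega=\sqrt{2L/n}$. We consider the classes
$$
\mathcal B_0=\{\beta:\text{at most } s \text{ rows are nonzero}\},\qquad 
\mathcal B_1=\{\beta:\|\beta\|_{1,2}\le R\},
$$
where $s\omega/2\le R\le s\omega$, so that $s$ is the effective sparsity of $\mathcal B_1$.

The theory in [15] concerns $\mathcal B_0$. The class $\mathcal B_1$ expresses the $\ell_1$ sparsity that motivates the use of wavelets. It suits kernels concentrated near the diagonal, for which different wavelets matter at different times. For example, if the $\beta_j$ are $R$ times the indicators of $p$ equal intervals partitioning $[0,1]$, then $\beta\in\mathcal B_1$, although every row is nonzero and $\|\beta\|_{2,1}=R\sqrt p$.

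## 3. Whitened thresholding approach

### 3.1. The Nash constant of the noise

Let $\mathcal K=\{\Gamma^{1/2}f:\|f\|\le1\}$ be the unit ball of the Cameron–Martin space, whose norm we denote by $\|\cdot\|_\Gamma$. Put $\lambda=\omega/\kappa$, with $\kappa$ as in Condition 1 below. The proofs show that $\lambda\mathcal K$ is essentially the set of rows that can escape detection. We therefore ask how much squared error such rows can carry per unit of mixed norm, and define
$$
\nu=\sup\Big\{\frac{\|\mathbf h\|^2}{\|\mathbf h\|_{1,2}}:\ r\ge1,\ \ 0\ne\mathbf h=(h_1,\dots,h_r)\in\mathcal K^r\Big\}. \tag{3.1}
$$

**Theorem 3.1.** *Let $\Gamma\ne0$ be continuous.*

*(a). We have $\sigma\le\nu\le\tau$.*

*(b). Let $\nu_1$ be the smallest constant for which*
$$
\|h\|^2\le\nu_1\|h\|_{L^1}\|h\|_\Gamma \tag{3.2}
$$
*holds on the Cameron–Martin space. Then $\nu\le\nu_1$, with equality if the noise is stationary on the circle $\mathbb R/\mathbb Z$.*

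Inequality (3.2) bounds an $L^2$ norm by an $L^1$ norm and an energy, as Nash's inequality does.

### 3.2. Estimation of the cell averages

Divide $[0,1]$ into $m$ equal cells. Let $H\subset L^2[0,1]$ be the space of functions that are constant on each cell, and let $\Pi$ be the orthogonal projection onto $H$. We first estimate $B=\Pi\beta$. Jensen's inequality gives $\|B\|_{1,2}\le\|\beta\|_{1,2}$, and $\|f\|\le\sqrt m\|f\|_{L^1}$ for $f\in H$. Hence, for $\beta\in\mathcal B_0\cup\mathcal B_1$,
$$
B\in\mathcal D:=\Big\{B'\in H^p:\sum_j\min(\|B_j'\|,\lambda)\le ms\lambda\Big\}.
$$

Let $\bar B$ minimize $\|\Pi y-ZB'\|$ over $\mathcal D$, and let $r_1,\dots,r_n\in H$ be the residuals. Define two operators on $H$ by
$$
\widehat\Gamma=\sum_i r_i\otimes r_i,\qquad W=(\widehat\Gamma+m^{-2}I)^{-1/2}.
$$

The next step uses an integer $k$ and a tolerance $\eta$. For each set $U$ of rows with $1\le|U|\le k$, fix an $\eta$-net $\mathcal A_U$ of the unit sphere of $H^U\subset H^p$, with at most $(3/\eta)^{mk}$ elements. For $A\in\mathcal A_U$, let
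$$
G_A\in\operatorname*{argmin}_{G\in H^n,\ \|G\|\le1/\kappa}\ \max_j\|(Z^{\mathrm T}G-A)_j\|.
$$
Then $\langle G_A,\Pi y\rangle$ is an approximate estimate of $\langle A,B\rangle$. The construction of such contrasts by duality follows Juditsky and Nemirovski [12].

Let $T(B')=\{j:\|B'_j\|>m^{-3}\lambda\}$. Call $B'\in\mathcal D$ *feasible* if, for all $U$ and $A\in\mathcal A_U$,
$$
|\langle G_A,W(\Pi y-ZB')\rangle|\le
\begin{cases}\eta\sqrt k\,\lambda,&U\subset T(B'),\\ (1+\eta)\sqrt k\,\lambda,&\text{otherwise.}\end{cases} \tag{3.3}
$$
A candidate must thus fit much more closely on its own large rows than elsewhere. This requirement produces the exact constant. Choose a feasible $\widetilde B$ measurably, with $\widetilde B=0$ if there is none, and put
$$
\widehat B_j=\widetilde B_j\,\mathbf 1\{\|W\widetilde B_j\|>(1+6\eta)\lambda\}. \tag{3.4}
$$

### 3.3. Estimation of the remainder

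The function $\beta-\Pi\beta$ need not be small, but the noise $\xi-\Pi\xi$ is. At each $t$ we apply the Dantzig selector [5] with a low threshold $\lambda_0$:
$$
\widehat b(t)\in\operatorname{argmin}\big\{\|b\|_1:\ \|Z^{\mathrm T}\{(y-\Pi y)(t)-Zb\}\|_\infty\le\lambda_0\big\}.
$$
Ties are broken by the smallest Euclidean norm. The final estimate is $\widehat\beta=\widehat B+\widehat b$.

### 3.4. Choice of the number of cells and tuning parameters

With $c$ the cone constant in Condition 1, we take
$$
m=\big\lceil\ln\min\{c,\,s,\,L,\,(s\omega^2)^{-1}\}\big\rceil,\quad k=\lceil s/m\rceil,\quad \eta=m^{-2},\quad \lambda_0=\lambda/\ln m. \tag{3.5}
$$
Under the conditions below, $m\to\infty$, and every fixed power of $m$ is negligible relative to each quantity in the minimum. The estimator uses $s$, $\kappa$ and $c$. It uses no information about $\Gamma$ and is the same for both classes.

## 4. Exact minimax constants in high-dimensional settings

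All limits are taken as $n\to\infty$. We use three conditions.

**Condition 1.** *There are $c=c_n\to\infty$ and $\kappa=\kappa_n\le1$, bounded away from zero, such that $\|Z\delta\|_2\ge\kappa\|\delta_J\|_2$ whenever $|J|\le s$ and $\|\delta_{J^c}\|_1\le c\|\delta_J\|_1$.*

This is the condition of Bickel *et al.* [3] used in [15], except that $c$ diverges. No upper bound on sparse eigenvalues is assumed.

**Condition 2.** *The covariance function $\Gamma$ is fixed, nonzero and Hölder continuous of some order.*

The operator $\Gamma$ may be singular, and the noise may be nonstationary.

**Condition 3.** *We have $s\to\infty$, $s\ln p/n\to0$, and $s\le p^{1-\zeta}$ for a fixed $\zeta>0$.*

We first give the upper bounds. They need no assumption on the rank, singular values or smoothness of $\beta$.

**Theorem 4.1.** *Under Conditions 1–3, the following hold with probability $1-o(1/s)$, uniformly over the stated class.*

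*(a). For $\beta\in\mathcal B_0$,*
$$
\|\widehat\beta-\beta\|_{1,2}\le(1+o(1))\frac{\sigma s\omega}{\kappa},\qquad 
\|\widehat\beta-\beta\|^2\le(1+o(1))\frac{\sigma^2s\omega^2}{\kappa^2}.
$$

*(b). For $\beta\in\mathcal B_1$,*
$$
\|\widehat\beta-\beta\|^2\le(1+o(1))\frac{\nu R\omega}{\kappa}.
$$

For a given sequence of designs, we call $r_n$ a *lower bound* for a loss $\ell$ on a class $\mathcal B$ if
$$
\inf_{\check\beta}\sup_{\beta\in\mathcal B}P\{\ell(\check\beta,\beta)>(1-\epsilon)r_n\}\to1\qquad\text{for every }\epsilon>0.
$$
The infimum includes estimators that know $\Gamma$ and $\mu$.

**Theorem 4.2.** *Assume Conditions 2 and 3, and fix $\kappa\in(0,1)$. There is a sequence of designs, independent of $\Gamma$ and satisfying Condition 1, for which*
$$
\sigma s\omega/\kappa,\qquad \sigma^2s\omega^2/\kappa^2,\qquad \nu R\omega/\kappa
$$
*are lower bounds for the respective losses and classes in Theorem 4.1. The first two remain lower bounds when $\beta$ has rank one and $\|Z\beta\|$ exceeds any prescribed sequence. With $\kappa$ replaced by $1$, all three are lower bounds for every sequence of designs.*

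The rank-one statement shows that the signal strength condition (4.3) of [15] does not permit a smaller constant.

On $\mathcal B_1$ we also obtain the minimax risk in expectation. Project $\widehat\beta$ in $L^2$ onto this closed convex set. The loss does not increase, and the exceptional event contributes at most $4R^2\,o(1/s)=o(R\omega)$. Thus, for the designs of Theorem 4.2,
$$
\inf_{\check\beta}\sup_{\|\beta\|_{1,2}\le R}E\|\check\beta-\beta\|^2=(1+o(1))\,\frac{\nu R}{\kappa}\sqrt{\frac{2\ln(p/s)}{n}}. \tag{4.1}
$$

For prediction, we determine the constants when the design is nearly orthogonal on sparse vectors. This still allows $p\gg n$.

**Condition 4.** *There are integers $s'$ with $s'/s\to\infty$, and numbers $\iota\to0$, such that every principal submatrix of $Z^{\mathrm T}Z$ of order at most $2s'$ has its eigenvalues in $[1-\iota,1+\iota]$.*

**Theorem 4.3.** *Assume Conditions 2–4, and compute $\widehat\beta$ with $\kappa=\sqrt{1-4\iota}$ and $c=\sqrt{s'/s}-1$. Let $r_n=\sigma^2s\omega^2$ for $\mathcal B_0$ and $r_n=\nu R\omega$ for $\mathcal B_1$. Uniformly over each class, with probability tending to one,*
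$$
n^{-1}\|X\widehat\beta-X\beta\|^2\le(1+o(1))r_n .
$$
*In both cases, $r_n$ is also a lower bound for this loss.*

## 5. Examples

### 5.1. Two noises with the same eigenvalues

Fix eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$, and let $\Gamma=\sum_i\gamma_i\phi_i\otimes\phi_i$ with orthonormal $\phi_i$.

First take smooth $\phi_i$ with disjoint supports. For $\mathbf h=(\sqrt{\gamma_i}\phi_i)_i$, we have $\|\mathbf h\|^2=\tau^2$ and $\|\mathbf h\|_{1,2}=\tau$. Hence $\nu=\tau$.

Next take $\phi_i(t)=\sqrt2\cos(2\pi4^it)$. A signed sum of four powers of $4$ vanishes only when its terms cancel in pairs. Every $h$ in the span therefore satisfies $\int h^4\le3\|h\|^4$. Hölder's inequality gives $\|h\|^6\le\|h\|_{L^1}^2\int h^4$, so $\|h\|\le\sqrt3\|h\|_{L^1}$. By Theorem 3.1(b), $\nu\le\sqrt3\,\sigma$.

The law of $\|\varepsilon_1\|$ and the constant $C_0$ are the same in the two cases. With equal eigenvalues, however, the risks (4.1) differ asymptotically by a factor of at least $\sqrt{d/3}$. For every finite spectrum, $\tau$ is the best constant on $\mathcal B_1$ that uses only the eigenvalues.

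### 5.2. Ornstein–Uhlenbeck noise

Let $\Gamma(t,t')=\sum_{l\in\mathbb Z}e^{-\theta|t-t'+l|}$. Then $\tau^2=\coth(\theta/2)$ and $\sigma^2=2/\theta$. On periodic functions,
$$
\|h\|_\Gamma^2=\frac{\|h'\|^2+\theta^2\|h\|^2}{2\theta}\ge\|h\|\,\|h'\|. \tag{5.1}
$$
We show that
$$
\nu=\nu_*:=\Big(\frac{27}{16\pi^2}\Big)^{1/4}=0.643\ldots\qquad\text{for every }\theta\ge20. \tag{5.2}
$$

The sharp Nash inequality on the line [6, 20] is $\|f\|_{L^2}^6\le\nu_*^4\|f'\|_{L^2}^2\|f\|_{L^1}^4$. Equality holds for multiples and dilations of $(1+\cos t)\mathbf 1\{|t|\le\pi\}$.

Let $h\in\mathcal K$. Replacing $h$ by $|h|$, we may assume $h\ge0$. Put $b=\min h$ and $f=h-b$. Cut the circle at a zero of $f$, and extend $f$ by zero to the line. By (5.1), $\|f\|\|f'\|\le1$, so Nash's inequality gives $\|f\|^2\le\nu_*\|f\|_{L^1}$. Also $2\|h\|_{L^1}\le2\sqrt{2/\theta}\le\nu_*$. Therefore
$$
\|h\|^2=\|f\|^2+b(2\|f\|_{L^1}+b)\le\nu_*(\|f\|_{L^1}+b)=\nu_*\|h\|_{L^1}.
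$$
Conversely, the function $\{1+\cos(\sqrt3\theta t)\}\mathbf 1\{\sqrt3\theta|t|\le\pi\}$ fits on the circle and gives equality in both (5.1) and Nash's inequality. Theorem 3.1(b) now gives (5.2).

### 5.3. Estimation at each time separately

Suppose that $\check\beta(t)$ depends only on $t$ and $Y(t)$. Its expected squared error then depends on $\Gamma$ only through $v(t)=\Gamma(t,t)^{1/2}$. We may therefore replace $\Gamma$ by $v\otimes v$, which satisfies Condition 2 and has $\sigma=\nu=\tau$. For the designs of Theorem 4.2, every such estimator has maximum risk at least $(1-o(1))\tau R\omega/\kappa$ on $\mathcal B_1$.

In Section 5.2, using the curves jointly thus reduces the asymptotic minimax risk by more than 35 percent. This holds for each fixed $\theta\ge20$, however short the correlation length.

## 6. Discussion

Under Conditions 1–3, the noise enters the minimax error through its largest eigenvalue when few coefficient functions are nonzero. It enters through the Nash constant when sparsity is measured by the mixed norm.

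Our estimator is combinatorial, and we do not know whether these constants can be attained in polynomial time under Condition 1. We have not treated discretely observed responses, and the prediction constants are established only under Condition 4.

The requirement $c\to\infty$ cannot be removed from Theorem 4.1(b). Fix $c$ and $\kappa<1$. Let $Z'$ satisfy Condition 4, and let $u$ be a unit vector with $Ms$ equal nonzero entries. On the cone, $|u^{\mathrm T}\delta|\le(1+c)M^{-1/2}\|\delta\|_2$. Normalize the columns of $Z'(I-uu^{\mathrm T})$, which changes them by factors $1+o(1)$. For a large fixed $M$, inequality (A.9) below shows that this design has restricted eigenvalue at least $\kappa$. Its kernel contains a vector $\delta$ with $\|\delta\|_1=R$ and $\|\delta\|_2^2\ge R^2/(Ms)\ge R\omega/(2M)$. The constant functions $\pm\delta$ cannot be distinguished, however small $\nu$ is.

## Appendix: Proofs of theorems

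We use two standard Gaussian facts [4]. First, the supremum of a bounded centered Gaussian process with variances at most $v^2$ exceeds its mean by $vx$ with probability at most $e^{-x^2/2}$. Second, for a shift of Cameron–Martin norm $d$, the log likelihood ratio has law $N(d^2/2,d^2)$ under the shifted measure.

Every $h\in\mathcal K$ can be written as $h(t)=E\{g\varepsilon_1(t)\}$ with $Eg^2\le1$. Hence $|h(t)|\le\Gamma(t,t)^{1/2}$, and $\mathcal K$ is equicontinuous.

### A.1. Proof of Theorem 3.1

Let $\phi$ be a leading unit eigenfunction of $\Gamma$. Taking $r=1$ and $h_1=\sigma\phi$ gives $\nu\ge\sigma$. For $\mathbf h\in\mathcal K^r$,
$$
\|\mathbf h\|^2\le\int_0^1\Gamma(t,t)^{1/2}\sum_i|h_i(t)|\,dt\le\tau\|\mathbf h\|_{1,2},
$$
which proves (a).

Similarly, $\|\mathbf h\|^2\le\nu_1\sum_i\|h_i\|_{L^1}\le\nu_1\|\mathbf h\|_{1,2}$. In the stationary case, take $0\ne h\in\mathcal K$ and $h_i=h(\cdot+i/r)\in\mathcal K$. As $r\to\infty$, the average $r^{-1}\sum_i|h_i|$ tends uniformly to $\|h\|_{L^1}$. Thus $\nu\ge\|h\|^2/\|h\|_{L^1}$, which proves (b). ∎

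### A.2. Proof of Theorem 4.1

Throughout, $n$ is large. Constants $C$ depend only on $\Gamma$, $\zeta$ and the lower bound on $\kappa$. All $o(\cdot)$ terms are deterministic and uniform in $\beta$. Note that $R\lambda\asymp s\lambda^2$. Write $\|D\|_{(l)}=\max_{|U|\le l}\|D_U\|$ and $\Gamma_m=\Pi\Gamma\Pi$.

**Step 1: Consequences of Condition 1.** For all $\delta\in\mathbb R^p$ and $|J|\le s$, we claim that
$$
\kappa^2\|\delta_J\|_2^2\le\|Z\delta\|_2^2+\frac{4\|\delta\|_1^2}{c^2s}. \tag{A.1}
$$
The proof is a randomization in the spirit of the transfer principle of Oliveira [16]. We may assume that $|J|=s$ and $\|\delta_J\|_1<\|\delta\|_1/c$, since otherwise Condition 1 applies directly. Let $u$ be supported on $J$, with independent symmetric entries $\pm2\|\delta\|_1/(cs)$. Then $\|\delta_J+u\|_1\ge\|\delta\|_1/c$, so
$$
\kappa^2\|\delta_J+u\|_2^2\le\|Z(\delta+u)\|_2^2.
$$
Taking expectations and using $\|Z_j\|_2=1$ proves (A.1).

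Integrating (A.1) over $t$ gives, for $D\in H^p$,
$$
\kappa\|D\|_{(s)}\le\|ZD\|+\frac{2\|D\|_{2,1}}{c\sqrt s}. \tag{A.2}
$$
Equip $H^n\times H^p$ with the norm $(V,D)\mapsto\kappa^{-1}\{\|V\|+2\|D\|_{2,1}/(c\sqrt s)\}$. For $A\in\mathcal A_U$, the functional $(ZD,D)\mapsto\langle A,D\rangle$ has norm at most one. Its Hahn–Banach extension gives $A=Z^{\mathrm T}G+F$, with $\|G\|\le1/\kappa$ and $\max_j\|F_j\|\le2/(\kappa c\sqrt s)$. By the definition of $G_A$,
$$
|\langle A,D\rangle-\langle G_A,ZD\rangle|\le\frac{2\|D\|_{2,1}}{\kappa c\sqrt s}\qquad(D\in H^p). \tag{A.3}
$$

Now let $D$ be a difference of two elements of $\mathcal D$. There are at most $2ms$ rows in which either element has norm above $\lambda$. Splitting these rows into groups of size at most $l\le s$ gives
$$
\|D\|_{2,1}\le2ms\lambda+3ms\|D\|_{(l)}/\sqrt l. \tag{A.4}
$$

**Step 2: Bounds on the noise.** Each $Z_j^{\mathrm T}\xi$ has the law of $\varepsilon_1/\sqrt n$. By Condition 2, $\varepsilon_1$ has continuous paths and $E\sup_t|\varepsilon_1(t)|<\infty$. Moreover, the standard deviation of $(\varepsilon_1-\Pi\varepsilon_1)(t)$ is at most $Cm^{-a}$ for some $a>0$. Since $\ln p\le L/\zeta$, Gaussian concentration gives, with probability at least $1-2/p$,
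$$
\max_j\|Z_j^{\mathrm T}\xi\|\le C\lambda,\qquad 
\max_j\sup_t|Z_j^{\mathrm T}(\xi-\Pi\xi)(t)|\le\frac{C(1+m^{-a}\sqrt L)}{\sqrt n}\le\lambda_0. \tag{A.5}
$$
The sample covariance has mean squared Hilbert–Schmidt error $O(1/n)$. Thus, with probability $1-O(m^4/n)$,
$$
\Big\|\sum_i\xi_i\otimes\xi_i-\Gamma\Big\|_{\rm op}\le m^{-2}/2. \tag{A.6}
$$

Because $W$ is random, we bound the contrasts uniformly over possible whitening operators. Write $\Pi\xi=n^{-1/2}P_0\Gamma_m^{1/2}N$, where $N$ is standard Gaussian in $H^n$ and $P_0$ is the centering matrix. Define
$$
S_A=n^{-1/2}\sup_{\|Q\|_{\rm op}\le1}\langle P_0G_A,QN\rangle,
$$
where $Q$ ranges over operators on $H$. The variances of this process are at most $1/(\kappa^2n)$. Also, $\sqrt nS_A$ is the nuclear norm of $\sum_i(P_0G_A)_i\otimes N_i$. Bounding it by $\sqrt m$ times the Hilbert–Schmidt norm gives $ES_A\le m/(\kappa\sqrt n)$. For any fixed family $\mathcal F$, it follows that
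$$
\max_{A\in\mathcal F}S_A\le\frac{m+\sqrt{2\ln|\mathcal F|+2k}}{\kappa\sqrt n}
$$
with probability at least $1-e^{-k}$.

For the union of all the nets,
$$
\ln|\mathcal F|\le k\ln(ep/k)+mk\ln(3/\eta)\le kL+Ckm^2.
$$
The set $T(B)$ is nonrandom and has at most $m^4s$ elements. For the union over $U\subset T(B)$, we therefore have $\ln|\mathcal F|\le Ckm^2$. Since $m/\sqrt L=o(\eta)$, with probability at least $1-2e^{-k}$,
$$
S_A\le(1+\eta)\sqrt k\lambda\ \text{ for all }A,\qquad S_A\le\eta\sqrt k\lambda\ \text{ for }A\in\mathcal A_U,\ U\subset T(B). \tag{A.7}
$$

By (3.5), the total failure probability is $o(1/s)$. We work from now on where (A.5)–(A.7) hold.

**Step 3: The covariance estimate.** Let $D=\bar B-B$. Combining (A.2) with (A.4) for $l=s$, and using $m=o(c)$, gives
$$
\|D\|_{2,1}\le Cm(s\lambda+\sqrt s\|ZD\|).
$$
The definition of $\bar B$ and (A.5) give $\|ZD\|^2\le2\langle\Pi\xi,ZD\rangle\le C\lambda\|D\|_{2,1}$. Hence $\|ZD\|\le Cm\sqrt s\lambda=o(m^{-2})$.

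The residual vector is $\Pi\xi-ZD$. By (A.6), $\Pi\xi$ has bounded operator norm as a map from $H$ to $\mathbb R^n$. It follows that $\|\widehat\Gamma-\Gamma_m\|_{\rm op}\le m^{-2}$, and so
$$
\Gamma_m\preceq W^{-2}\preceq\Gamma_m+2m^{-2}I,\qquad \|W\|_{\rm op}\le m,\qquad\|W^{-1}\|_{\rm op}\le\sigma+o(1). \tag{A.8}
$$
In particular, $W\Gamma_m^{1/2}$ is a contraction. By (A.7), $B$ is feasible.

**Step 4: Errors of individual rows.** Put $\Delta=W(\widetilde B-B)$. Let $e(U)\in\{0,1,2\}$ count how many of $T(B)$ and $T(\widetilde B)$ fail to contain $U$. By (A.4) with $l=k$, (A.8) and $s/k\le m$,
$$
\frac{2\|\Delta\|_{2,1}}{\kappa c\sqrt s}\le\frac{Cm^3}{c}\big(\sqrt k\lambda+\|\Delta\|_{(k)}\big).
$$
Apply (3.3) to both $B$ and $\widetilde B$, and then use (A.3) and the net property. For $|U|\le k$, this gives
$$
(1-\eta)\|\Delta_U\|\le\{e(U)+2\eta\}\sqrt k\lambda+o(\eta)\big(\sqrt k\lambda+\|\Delta\|_{(k)}\big).
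$$
Maximizing over $U$ shows that $\|\Delta\|_{(k)}\le3\sqrt k\lambda$. Substituting back,
$$
\|\Delta_U\|\le\{e(U)+5\eta\}\sqrt k\lambda .
$$

Consequently, fewer than $k$ rows in $T(B)\cap T(\widetilde B)$ have $\|\Delta_j\|>5\eta\lambda$. In each of $T(B)$ and $T(\widetilde B)$, fewer than $k$ rows have $\|\Delta_j\|>(1+5\eta)\lambda$. Let $E$ be the union of these three exceptional sets. Since $\|W(\widehat B_j-\widetilde B_j)\|\le2\lambda$ for all $j$,
$$
\|(\widehat B-B)_E\|^2\le Ck\lambda^2=o(s\lambda^2),\qquad \|(\widehat B-B)_E\|_{2,1}\le Ck\lambda=o(s\lambda).
$$

Call a row outside $E$ *kept* or *deleted* according to (3.4). We use the fact that $\|WB_j'\|>\eta\lambda$ implies $j\in T(B')$.

- A kept row lies in $T(\widetilde B)$. Thus $\|\Delta_j\|\le(1+5\eta)\lambda$, which gives $\|WB_j\|>\eta\lambda$. It therefore also lies in $T(B)$. Hence $\|\Delta_j\|\le5\eta\lambda$ and $\|B_j\|>\lambda/m$. There are at most $m^2s$ such rows, each with error at most $Cm^{-2}\lambda$. Their total squared error is $o(s\lambda^2)$, and their $\|\cdot\|_{2,1}$ error is $O(s\lambda)$.

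- A deleted row satisfies $\|WB_j\|\le(1+11\eta)\lambda$. Indeed, the bound is $\eta\lambda$ outside $T(B)$. It is $\eta\lambda+(1+5\eta)\lambda$ in $T(B)\setminus T(\widetilde B)$, and $(1+6\eta)\lambda+5\eta\lambda$ in the intersection.

**Step 5: Summing the errors.** Let $\beta\in\mathcal B_0$. Outside $E$, only nonzero rows of $B$ have an error, and by (A.8) each error is at most $(\sigma+o(1))\lambda$. Hence
$$
\|\widehat B-B\|_{2,1}\le(\sigma+o(1))s\lambda,\qquad\|\widehat B-B\|^2\le(\sigma^2+o(1))s\lambda^2 .
$$

Now let $\beta\in\mathcal B_1$, and put $f_j=B_j/\lambda$ for each deleted row. For every $g\in H$, (A.8) gives
$$
\langle f_j,g\rangle\le(1+11\eta)\|W^{-1}g\|\le(1+11\eta)\big(\|\Gamma^{1/2}g\|+\sqrt2\|g\|/m\big).
$$
Comparing support functions of compact convex sets, we obtain $f_j=(1+11\eta)(\Pi h_j+e_j)$, with $h_j\in\mathcal K$, $e_j\in H$ and $\|e_j\|\le\sqrt2/m$. In particular, $\sup|e_j|\le\sqrt{2/m}$. Since $\mathcal K$ is bounded and equicontinuous, $\sup|f_j-h_j|\le\rho$ for some $\rho=o(1)$.

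Let $F=\sum|f_j|$, summed over the deleted rows. Then $\|F\|\le R/\lambda$. Fix $\epsilon>0$. The rows with $\sup|f_j|\le\epsilon$ contribute at most $\epsilon\|F\|$ to $\sum\|f_j\|^2$.

Once $\rho\le\epsilon/4$, each remaining row has $\sup|h_j|\ge3\epsilon/4$. By equicontinuity, $|f_j|\ge\epsilon/4$ on an interval whose length depends only on $\epsilon$ and $\Gamma$. The number $N_\epsilon$ of these rows is therefore at most $C_\epsilon\|F\|$. Summing over them and applying (3.1),
$$
\sum\|f_j\|^2\le\sum\|h_j\|^2+CN_\epsilon\rho\le\nu(\|F\|+N_\epsilon\rho)+CN_\epsilon\rho\le(\nu+o(1))\|F\|.
$$
As $\epsilon$ is arbitrary, the deleted rows have total squared error at most $(\nu+o(1))R\lambda$. Together with Step 4,
$$
\|\widehat B-B\|^2\le(\nu+o(1))R\lambda,\qquad\|\widehat B-B\|_{1,2}=O(s\lambda).
$$

**Step 6: The remainder.** Put $b=\beta-\Pi\beta$ and $\delta=\widehat b-b$. By (A.5), $b(t)$ satisfies the Dantzig constraint. Hence
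$$
\|\widehat b(t)\|_1\le\|b(t)\|_1,\qquad\|Z\delta(t)\|_2^2\le2\lambda_0\|\delta(t)\|_1 .
$$
On $\mathcal B_1$, this gives $\|\delta\|_{1,2}\le4R$. On $\mathcal B_0$, the vector $\delta(t)$ lies in the cone with constant one. Then $\|\delta(t)\|_1\le2\sqrt s\|Z\delta(t)\|_2/\kappa$, so $\|\delta\|_{1,2}\le8s\lambda_0/\kappa^2=o(s\lambda)$.

Let $x(t)$ be the Euclidean norm of the $s$ largest entries of $\delta(t)$ in absolute value. For either class, (A.1) gives $\|x\|^2=o(s\lambda^2)$. The other entries are at most $x(t)/\sqrt s$ in absolute value, so
$$
\|\delta\|^2\le\|x\|^2+\|\delta\|_{1,2}\|x\|/\sqrt s=o(s\lambda^2).
$$
The theorem follows from Step 5 and the triangle inequality. We have also shown that $\|\widehat\beta-\beta\|_{1,2}=O(s\lambda)$ on both classes. ∎

### A.3. Proof of Theorem 4.2

**Step 1: The design.** Suppose that $Z'$ satisfies Condition 4. Split $\delta$ into blocks $\delta^{(1)},\delta^{(2)},\dots$ of $s'$ entries, in decreasing order of absolute value. Then $\sum_l\|\delta^{(l)}\|_2\le\|\delta\|_2+\|\delta\|_1/\sqrt{s'}$. Applying Condition 4 to each pair of blocks gives
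$$
\big|\|Z'\delta\|_2^2-\|\delta\|_2^2\big|\le\iota\big(\|\delta\|_2+\|\delta\|_1/\sqrt{s'}\big)^2. \tag{A.9}
$$
Thus $Z'$ satisfies Condition 1 with $c=\sqrt{s'/s}-1$ and restricted eigenvalue at least $\sqrt{1-4\iota}$.

A normalized random sign matrix with $n-2$ rows satisfies the eigenvalue bounds of Condition 4 with positive probability if $n-2\ge C\iota^{-2}s'\ln(ep)$ [8, Theorem 9.2]. Condition 3 permits such a choice with $s'/s\to\infty$ and $\iota\to0$. Embed its columns isometrically in the orthogonal complement of $1_n$ and a unit vector $f\perp1_n$, and call the result $Z'$. Define
$$
\kappa'=\kappa/\sqrt{1-4\iota},\qquad z_0=\sqrt{1-\kappa'^2}\,f,\qquad Z_j=\kappa'Z_j'+z_0 .
$$
The columns are centered and of unit length. Since $\|Z\delta\|_2\ge\kappa'\|Z'\delta\|_2$, Condition 1 holds with the given $\kappa$.

The rest of the proof uses only the bound $\max_j\|Z_j-z_0\|_2\le\kappa+o(1)$. Every design satisfies this with $z_0=0$ and $\kappa=1$, which will give the last assertion of the theorem.

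**Step 2: The prior.** We use independent blocks with one active row each, a standard construction for scalar responses (see [19]). Fix $\alpha\in(0,1)$, an integer $M$, and $0\ne\mathbf h\in\mathcal K^r$. Let $q\asymp s$ be an integer. Form $qr$ disjoint blocks of $\lfloor(p-1)/(qr)\rfloor$ rows, leaving the last row unused. Assign each $h_i$ to $q$ blocks.

In each block $b$, choose a row $j_b$ independently and uniformly, and set $\beta_{j_b}$ equal to $\alpha\lambda$ times the assigned function. All other rows vanish. Then
$$
\|\beta\|_{1,2}=q\alpha\lambda\|\mathbf h\|_{1,2},\qquad\|\beta\|^2=q\alpha^2\lambda^2\|\mathbf h\|^2. \tag{A.10}
$$

Given an estimator $\check\beta$, let $V_b$ consist of the $M$ rows of block $b$ with the largest values of $\|\check\beta_j\|$. Condition on the locations in the other blocks. Let $P_j$ be the law of the data when $j_b=j$, and let $P_*$ be the law obtained by replacing $Z_{j_b}$ with $z_0$ in the mean.

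The shift from $P_*$ to $P_j$ has squared Cameron–Martin norm at most $n\alpha^2\lambda^2\|Z_j-z_0\|_2^2\le(2\alpha^2+o(1))L$. Since $\alpha^2<\alpha$, Chebyshev's inequality gives $P_j\{\ln(dP_j/dP_*)>\alpha L\}=O(1/L)$. Thus
$$
P_j(j\in V_b)\le e^{\alpha L}P_*(j\in V_b)+O(1/L).
$$
The block size has order $e^L$. Averaging over $j$ gives
$$
P(j_b\in V_b)=O(e^{-(1-\alpha)L}+1/L)=o(1),
$$
uniformly in $b$ and $\check\beta$. By Markov's inequality, with probability tending to one, all but $o(s)$ blocks are *missed*, meaning that $j_b\notin V_b$.

Let $J$ be the set of active rows in the missed blocks, and let $U$ be the union of $J$ and the corresponding sets $V_b$. Then $|U|=O(s)$. In a missed block, $\beta$ vanishes on $V_b$, so
$$
\|\check\beta_{j_b}\|\le\|\check\beta_j-\beta_j\|\qquad\text{for all }j\in V_b. \tag{A.11}
$$
Hence $\|\check\beta_J\|\le M^{-1/2}\|(\check\beta-\beta)_U\|$. By the triangle inequality,
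$$
(1+M^{-1/2})\|(\check\beta-\beta)_U\|\ge\|\beta_J\|=(1-o(1))\|\beta\|. \tag{A.12}
$$
This holds with probability tending to one under the prior, uniformly over estimators. The supremum of a probability over a class containing the prior's support is at least its prior average.

**Step 3: The two classes.** For $\mathcal B_1$, take $q=\lfloor R/(\alpha\lambda\|\mathbf h\|_{1,2})\rfloor$. By (A.10), $\beta\in\mathcal B_1$ and
$$
\|\beta\|^2=(1+o(1))\,\alpha R\lambda\,\|\mathbf h\|^2/\|\mathbf h\|_{1,2}.
$$
Choose $\alpha$ close to one, $M$ large, and $\mathbf h$ nearly optimal in (3.1). Then (A.12) gives the lower bound $\nu R\lambda$.

For $\mathcal B_0$, take $r=1$, $h_1=\sigma\phi$ and $q=s-1$. Then (A.12) gives the lower bound $\sigma^2s\lambda^2$ for the squared error.

For the mixed norm, note that $\sum_j|\langle D_j,\phi\rangle|\le\|D\|_{1,2}$ for every $D$. Projecting each row of $\check\beta$ onto $\phi$ therefore cannot increase the loss. After this projection, the $\|\cdot\|_{1,2}$ and $\|\cdot\|_{2,1}$ errors coincide. Applying (A.11) to the projected estimator gives
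$$
(1+M^{-1})\|\check\beta-\beta\|_{1,2}\ge\|\beta_J\|_{2,1}=(1-o(1))\alpha\sigma s\lambda .
$$

Finally, place a known, arbitrarily large multiple of $\phi$ in the unused row. Its contribution can be subtracted from the data, so the argument is unchanged. The resulting $\beta$ has rank one and belongs to $\mathcal B_0$, and $\|Z\beta\|$ is as large as prescribed. ∎

### A.4. Proof of Theorem 4.3

By (A.9), Condition 1 holds with the stated $\kappa\to1$ and $c\to\infty$. Put $D=\widehat\beta-\beta$. Section A.2 gives $\|D\|^2=O(s\omega^2)$ and $\|D\|_{1,2}=O(s\omega)$. Integrating (A.9),
$$
\|ZD\|^2\le\|D\|^2+2\iota\big(\|D\|^2+\|D\|_{1,2}^2/s'\big)=\|D\|^2+o(s\omega^2).
$$
The upper bounds now follow from Theorem 4.1.

For the lower bounds, use the priors of Section A.3 with $\lambda=\omega$, $z_0=0$ and a zero last row. Given $\check\beta$, apply (A.12) to the estimator $Z^{\mathrm T}Z\check\beta$. The union of the resulting set $U$ and the support of $\beta$ has $O(s)$ rows, so Condition 4 gives
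$$
\|(Z^{\mathrm T}Z\check\beta-\beta)_U\|\le\sqrt{1+\iota}\,\|Z(\check\beta-\beta)\|+\iota\|\beta\|.
$$
Thus $(1+M^{-1/2})\|Z(\check\beta-\beta)\|\ge(1-o(1))\|\beta\|$ with probability tending to one. The choices in Step 3 of Section A.3 give both lower bounds. ∎
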